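# How far ahead can a networked epidemic be forecast without its network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Epidemic-guided forecasting feeds a networked SIR model into a learning algorithm, although the mobility network is rarely known. We determine the worst-case cost of not knowing it, for the SIR model with saturated incidence and graph Laplacian diffusion. We allow all finite undirected weighted graphs, with no bound on size, degrees or travel rates, and bounded node-dependent epidemic rates. Epidemic curves are shown to be uniformly of Gevrey order $3/2$ in time, and this order is optimal. Let $\varepsilon$ be the effective noise level and $L=\log(1/\varepsilon)$. At short lead times the minimax squared forecast error has exact order $\varepsilon^2L^{5/2}$. It is attained by a polynomial filter that uses only each node's own past. At a fixed lead time $H$, the error stays above $c\exp(-C/H^2)$ however small the noise, and this dependence on $H$ is sharp up to the constants. When the network is known, the barrier disappears and the error is $O(\varepsilon^2L)$.

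## 1 Introduction

Compartmental models are increasingly used to guide data-driven epidemic forecasts [1, 2]. Barman, Panja, Mishra and Chakraborty [1] formulate a modified networked SIR (MN-SIR) model, which combines saturated incidence [3] with graph Laplacian diffusion. Its infection curve is passed to a neural forecaster, either as a covariate or as a baseline for residual learning. They call this epidemic-guided deep learning (EGDL). Lacking mobility data, they build the graph from shared borders, and they list the missing long-range links as their first limitation. This raises a basic question: *how much forecasting accuracy depends on knowing the network?*

The evidence so far is largely empirical. Comparisons of hybrid and mechanistic forecasters are given in [4, 5]. Prasse and Van Mieghem [6] found numerically that several nonlinear network processes can be predicted with a badly reconstructed graph, and traced this to a low numerical rank of the trajectories. The effect of random errors in the adjacency matrix is studied in [7]. Spectral filtering gives one-step guarantees that are independent of the hidden dimension for symmetric linear systems [8]. Its nonlinear extension [9] assumes nonexpansive dynamics and involves a system-dependent observability constant. Demanet and Townsend [10] found the optimal extrapolation error for functions that are analytic in a known complex neighbourhood. Time analyticity is known for semilinear parabolic equations [11, 12] and, under growth conditions, for the heat equation on graphs [13]. We will see, however, that no neighbourhood of analyticity is uniform over networks.

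To our knowledge, the minimax forecast error has not been determined for a nonlinear epidemic model on an unknown network. Our contributions are the following.

- We bound all time derivatives of MN-SIR solutions independently of the graph (Theorem 1). We also prove a converse: every small function of Gevrey order $3/2$ can be approximately imposed on most nodes of some network (Theorem 2).
- We determine the minimax forecast error over the whole range of lead times considered (Theorem 3). It has a positive floor at each fixed lead time. This resembles the predictability barrier that Lorenz proposed for multiscale flows [14], but here most nodes rest arbitrarily near a stable equilibrium throughout the observation period.
- We show that knowing the network gains only a logarithmic factor at short lead times, but removes the floor at fixed lead times (Theorem 4).

## 2 Motivating Examples

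For 12-month forecasts of tuberculosis in Japan, [1] reports a mean absolute error of $5.116$ for NHits, which uses no graph. Guiding NHits with the MN-SIR curve lowers this to $5.032$, while a graph neural network has error $13.751$. Such results suggest that the graph matters little.

The simulations of [6] point the same way. On networks with up to $1000$ nodes, the numerical rank of the data levels off as the network grows.

Our theorems show in what sense this suggestion is correct. It holds at short lead times on every undirected network, and it fails in the worst case at every fixed lead time.

## 3 Preliminaries

### 3.1 Epidemic model

Let $V$ be a set of $n$ nodes with weights $w(x,x')=w(x',x)\ge0$, and put
$$\Delta h(x)=\sum_{x'}w(x,x')\,[h(x')-h(x)],\qquad \|h\|_p=\Big(\frac1n\sum_x|h(x)|^p\Big)^{1/p}.$$
The diffusion coefficient of [1] is absorbed into the weights. The MN-SIR model with node-dependent rates is
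$$
\begin{aligned}
\partial_tS&=\Delta S+\Lambda_x-\frac{\beta_xSI}{1+\alpha_xI}-\mu_xS,\\
\partial_tI&=\Delta I+\frac{\beta_xSI}{1+\alpha_xI}-(\gamma_x+\mu_x)I .
\end{aligned}\tag{1}
$$
The recovered class does not feed back and is omitted. We abbreviate (1) as $\partial_tu=\Delta u+F(u)$, with $u=(S,I)$.

Fix $K\ge1$. Let $\mathcal M_K$ be the class of all such models whose five rates and two initial values lie in $[0,K]$ at every node. **Neither $n$ nor the weights are restricted.**

The semigroup $e^{t\Delta}$ preserves positivity and is a contraction in every $\|\cdot\|_p$. Solutions are nonnegative, and $P=S+I$ satisfies
$$\partial_tP=\Delta P+\Lambda_x-\mu_xP-\gamma_xI.\tag{2}$$
Hence $P\le4K$ for $0\le t\le2$. On this range $F$ is Lipschitz with a constant depending only on $K$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $K$.

### 3.2 Spatiotemporal forecasting: problem definition

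The observation period is $[0,1]$. With $t_l=l/N$, the data are
$$Y(x,t_l)=I(x,t_l)+\nu Z_{x,l},\qquad x\in V,\quad l=0,\dots,N,$$
where $\nu>0$ and the $Z_{x,l}$ are independent standard Gaussian variables. Set
$$\varepsilon=\nu/\sqrt N,\qquad L=\log(1/\varepsilon).$$
For a lead time $H\in[0,1]$, the minimax risk is
$$\mathcal R(H)=\inf_{\widehat Y}\ \sup_{\mathcal M_K}\ \mathbb E\,\|\widehat Y-I(\cdot,1+H)\|_2^2 .$$
The infimum is over all measurable functions of the data at all nodes. It includes neural networks of any architecture, and EGDL forecasters whose guiding curve is computed from the data and a fixed surrogate graph.

We write $\mathcal R_{\rm net}(H)$ for the same quantity when the forecaster is also given the weights, the rates and the initial populations $P(\cdot,0)$.

## 4 The MN-SIR Model on an Arbitrary Network

### 4.1 Regularity of epidemic curves

Symmetry of travel enters through the next lemma, a special case of a theorem of Liskevich and Perelmuter [15].

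**Lemma 1.** *If $p\ge2$, $t\ge0$, $z\in\mathbb C$ and $|z|\le p^{-1/2}$, then $\|e^{(1+z)t\Delta}h\|_p\le\|h\|_p$.*

A proof is included in Appendix A.1.

**Theorem 1.** *There is $C_1=C_1(K)\ge1$ such that, for every model in $\mathcal M_K$, every $k\ge1$ and every $t\in[\frac12,2]$,*
$$\|\partial_t^kI(\cdot,t)\|_2\le k!\,(C_1\sqrt k)^k,\qquad \|\partial_t^kI(\cdot,t)\|_\infty\le k!\,\big(C_1\sqrt{\log(n+2)}\big)^k .$$

The proof is in Appendix A.2. The first bound says that $I$ is of Gevrey order $3/2$. The extra factor $k^{k/2}$ comes from the incidence term: if $\beta\equiv0$, the spectral theorem gives $\|\partial_t^kI\|_2\le Kk!/t^k$.

**Corollary 1.** *For each integer $d\ge1$, the vectors $I(\cdot,t)$, $t\in[\frac12,2]$, lie within $\|\cdot\|_2$-distance $e^{-d}$ of a subspace of dimension at most $Cd^{3/2}$.*

Indeed, cut $[\frac12,2]$ into $O(\sqrt d)$ intervals of length at most $(eC_1\sqrt d)^{-1}$, and use the first $d$ Taylor coefficients on each. For model (1), this proves the kind of size-independent numerical rank observed in [6].

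### 4.2 Realization of epidemic curves

Fix rates $(\Lambda,\beta,\alpha,\gamma,\mu)\in(0,K]^5$ with $\Lambda/\mu\le K$ and $\beta\Lambda>\mu(\gamma+\mu)$. Let $(S^*,I^*)$ be their endemic equilibrium, and put $P^*=S^*+I^*\le K$. For $f(t)=\int\widehat f(\xi)e^{i\xi t}\,d\xi$, define
$$|f|_A=\int_{\mathbb R}|\widehat f(\xi)|\exp\big(A|\xi|^{2/3}\big)\,d\xi .$$

**Theorem 2.** *Let $0<\kappa<1$. There are $A,c_*,C_2>0$, depending only on $K$, $\kappa$ and the fixed rates, with the following property. For every real $f$ with $|f|_A\le c_*$ and every $\delta>0$, there are a model in $\mathcal M_K$ with $P(\cdot,0)\equiv P^*$ and a set $B$ of at least $(1-\kappa)n$ nodes such that:*

*(i) every node of $B$ has the fixed rates and total edge weight at most $\kappa$;*

*(ii) all nodes of $B$ have the same infection curve $I_B$, with $I_B(0)=I^*+f(0)$ and*
$$|I_B(t)-I^*-f(t)|\le\delta+C_2\int_0^t|f(s)|\,ds\qquad(0\le t\le2).\tag{3}$$

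The proof is in Appendix A.3, and its idea is as follows. A chain of $J$ groups of nodes with doubling sizes can deliver an oscillation of frequency about $\sqrt J$ to its smallest group. Saturated incidence there creates harmonics, the $k$th having size $\rho^k$ for a fixed $\rho<1$. Frequency $\xi$ can therefore be produced with amplitude about $2^{-J}\rho^{\xi/\sqrt J}$. For the best $J$ this is $\exp(-C\xi^{2/3})$. The errors made at one scale are removed at the next by a rapidly convergent iteration in the style of Moser [16].

## 5 Limits of Epidemic-Guided Forecasting

### 5.1 Forecasting without the network

Let $c_1=e^{-3}/C_1$. For an integer $d\ge1$, put $\ell=c_1/\sqrt d$. At each node, fit a polynomial of degree less than $d$ to that node's observations in $[1-\ell,1]$ by least squares, and evaluate it at $1+H$. We call this the *local filter*. It is the extrapolant of [10], used on a window that shrinks as the degree grows.

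**Theorem 3.** *Let $c_0=c_1/2$. There is $L_0=L_0(K)$ such that the following holds whenever $L\ge L_0$ and $N\ge L^3$.*

*(a) If $0\le H\le c_0L^{-1/2}$, then*
$$c\,\varepsilon^2L^{5/2}\exp\big(cL^{5/4}H^{1/2}\big)\le\mathcal R(H)\le C\,\varepsilon^2L^{5/2}\exp\big(CL^{5/4}H^{1/2}\big).$$

*(b) If $c_0L^{-1/2}\le H\le1$, then*
$$c\exp(-C/H^2)\le\mathcal R(H)\le C\exp(-c/H^2).$$

*The upper bounds are attained by the local filter, or by the zero forecast when $H>c_1$. The lower bounds hold even if the forecaster is given all rates and initial populations. The lower bound in (b) holds for every $N\ge1$, $\nu>0$ and $0<H\le1$.*

The proof is in Appendices A.4 and A.5. For fixed $\nu$, the conditions on $L$ and $N$ hold for all large $N$. The theorem has three consequences.

1. For $H\le L^{-5/2}$, which includes the one-step forecast $H=1/N$, we have $\mathcal R(H)\asymp\varepsilon^2L^{5/2}$. In the worst case, no spatiotemporal method improves on the local filter by more than a constant factor.
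2. At fixed $H>0$, no forecaster is uniformly consistent, however frequent and accurate the data. In the examples that prove this, the competing models have the same rates and the same initial state. They differ only in edges attached to nodes of small total edge weight.
3. The order $3/2$ in Theorem 1 is optimal. If $\sqrt k$ could be replaced by $k^s$ with $0<s<1/2$, then the argument of Appendix A.4 would give $\mathcal R(H)\le C\exp(-cH^{-1/s})$ for sufficiently good data. This contradicts (b) for small $H$.

### 5.2 Forecasting with the network

**Theorem 4.** *For $L\ge1$, $N\ge1$ and all $H\in[0,1]$,*
$$c\,\varepsilon^2\le\mathcal R_{\rm net}(H)\le C\,\varepsilon^2L .$$

The proof is in Appendix A.6. The upper bound is attained by fitting the initial state of (1) by least squares and running the model forward.

The lower bounds in Theorem 3 already allow knowledge of the rates and populations. The gap between the two theorems is therefore due to the edges alone. At short lead times, knowing them reduces the minimax risk by a factor between $cL^{3/2}$ and $CL^{5/2}$. At a fixed lead time, it replaces a positive floor by a nearly parametric rate.

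## 6 Limitations and Future Scope

The results concern worst cases and Gaussian noise. The constants are far too large for numerical use, and we make no claim about the errors attainable on the data of [1].

The lower bounds use networks whose size grows as the noise decreases. This is unavoidable, since the second estimate of Theorem 1 gives a radius of analyticity $c/\sqrt{\log(n+2)}$.

The lower bounds also use rates that differ from the fixed ones on a small fraction of the nodes. We do not know whether the floor persists when all nodes have identical rates.

Finally, symmetry of travel cannot simply be dropped. On a directed $n$-cycle with jump rate $n^2$ and no reactions, the first Fourier mode decays at a bounded rate and oscillates at frequency of order $n$ at every node.

## 7 Conclusion and Discussion

On an unknown undirected network, the worst-case difficulty of forecasting the MN-SIR model is that of extrapolating a function of Gevrey order $3/2$. Such functions are smooth enough for nearly parametric short-term prediction from a node's own lags. They can also remain constant for a while and then move, which limits prediction at fixed lead times. Accurate mobility data are thus worth little for the next observation, but are needed for uniformly consistent forecasts further ahead.

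## Appendix A: Mathematical Proofs

### A.1 Proof of Lemma 1

Put $j(\zeta)=|\zeta|^{p-2}\zeta$. For $\zeta\ne0$ and $h=(h_1+ih_2)\zeta/|\zeta|$ with $h_1,h_2$ real,
$$h\,\overline{Dj(\zeta)h}=|\zeta|^{p-2}\big[(p-1)h_1^2+h_2^2+i(p-2)h_1h_2\big].$$
Integrating along a segment shows that every number $\Theta=(a-a')\overline{(j(a)-j(a'))}$ satisfies $|\operatorname{Im}\Theta|\le\frac12\sqrt{p-1}\operatorname{Re}\Theta$. For $|z|\le p^{-1/2}$ we have $|\operatorname{Im}(1+z)|\le(p-1)^{-1/2}\operatorname{Re}(1+z)$. Hence $\operatorname{Re}[(1+z)\Theta]\ge0$.

If $v'=(1+z)\Delta v$, Green's formula now gives
$$\frac d{dt}\|v\|_p^p=-\frac p{2n}\sum_{x,x'}w(x,x')\operatorname{Re}\Big[(1+z)\big(v(x')-v(x)\big)\overline{\big(j(v(x'))-j(v(x))\big)}\Big]\le0.\qquad\square$$

### A.2 Proof of Theorem 1

We combine the time-rescaling device of [11] with a majorant argument in which the integrability exponent depends on the order of the derivative.

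Fix $k\ge1$ and $\tau\in(0,\frac12]$, and put $\vartheta=\tau/\sqrt{2k}$. For a polynomial $g=\sum_{j=0}^kg_jz^j$ whose coefficients are functions on $V$, define
$$[g]=\sum_{j=0}^k\vartheta^j\|g_j\|_{2k/j},\qquad 2k/0=\infty .$$
Let $[g]_+$ be the same sum without the term $j=0$. For pairs of functions we add the two components. Smooth functions of $z$ are identified with their Taylor polynomials of order $k$ at $0$, and products are truncated after $z^k$. Hölder's inequality gives $[gh]\le[g][h]$.

Let $\mathcal P$ be $e^{(1+z)t\Delta}$ or $(1+z)e^{(1+z)t\Delta}$. By Lemma 1 and Cauchy's estimate, its coefficient of $z^a$ has operator norm at most $2(2k)^{a/2}$ in each $\|\cdot\|_p$ with $2\le p\le2k$. Its constant coefficient is a contraction for every $p$. Since $\|g_j\|_{2k/(j+a)}\le\|g_j\|_{2k/j}$, we obtain
$$[\mathcal Pg]_+\le[g]_++2\sum_{a\ge1}\tau^a[g]\le[g]_++4\tau[g].\tag{4}$$

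Put $\rho_0=1/(2K)$. Since $1+\alpha_xI\ge1$ and $\alpha_x\le K$, the Taylor coefficients $F_m$ of $F$ satisfy $\sum_m\sup|F_m|\rho_0^{|m|}\le M$ for some $M=M(K)$. The supremum here is over all nodes and all base points in $[0,4K]^2$.

Let $X(t)=[u((1+z)t)]_+$. Whenever $X(s)\le\rho_0$, submultiplicativity gives
$$[F(u((1+z)s))]_+\le MX(s)/\rho_0,\qquad [F(u((1+z)s))]\le2M.$$
For small real $z$, Duhamel's formula reads
$$u((1+z)t)=e^{(1+z)t\Delta}u(0)+\int_0^t(1+z)e^{(1+z)(t-s)\Delta}F\big(u((1+z)s)\big)\,ds .$$
By (4), as long as $X\le\rho_0$ and $t\le2$,
$$X(t)\le8K\tau+\int_0^t\big(MX(s)/\rho_0+8M\tau\big)\,ds .$$
Gronwall's inequality gives $X(t)\le(8K+16M)\tau e^{2M/\rho_0}$. Choose $\tau=\tau(K)$ so that this is at most $\rho_0/2$. As $X$ is continuous and $X(0)=0$, the bound holds on all of $[0,2]$.

The term $j=k$ of $X(t)$ now yields $\vartheta^kt^k\|\partial_t^kI\|_2/k!\le1$. This is the first estimate.

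For the second, let $p=\max(2,\log n)$. Since $\|h\|_p\le\|h\|_\infty\le e\|h\|_p$, the operators $\mathcal P$ have sup-norm at most $2e$ for $|z|\le p^{-1/2}$. Repeat the argument with $\vartheta=\tau/\sqrt p$, measuring every coefficient in $\|\cdot\|_\infty$. $\square$

### A.3 Proof of Theorem 2

In this proof, constants may also depend on the fixed rates.

**Step 1: Classes.** We work with finitely many classes $i$, having positive rational masses $m_i$ and symmetric conductances $\mathsf c_{ii'}$. The Laplacian is
$$\Delta h(i)=m_i^{-1}\sum_{i'}\mathsf c_{ii'}[h(i')-h(i)].$$
Choose an integer $M$ that makes every $Mm_i$ an integer. Replace class $i$ by $Mm_i$ nodes, and join each node of class $i$ to each node of class $i'$ with weight $\mathsf c_{ii'}/(Mm_im_{i'})$. This gives a graph as in Section 3, with the same Laplacian on functions that are constant on classes.

The set $B$ will be a single class of mass $1$. In Steps 2–4 it is held at $(S^*,I^*)$.

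**Step 2: One chain.** Fix $b>0$ with $7b\le\min(S^*,I^*)$, and put
$$g(v)=\frac{(S^*-v)(I^*+v)}{1+\alpha(I^*+v)}-\chi\,(I^*+v).$$
The constant $\chi>0$ is chosen so that $g(b\cos\theta)=\sum_l\psi_le^{il\theta}$ has $\psi_0=0$.

By partial fractions, $g$ is an affine function minus $(1+\alpha P^*)\alpha^{-2}/(1+\alpha I^*+\alpha v)$. Define $s_0>0$ by $\cosh s_0=(1+\alpha I^*)/(\alpha b)$. The Poisson kernel expansion gives, for some $D_0>0$,
$$|\psi_l|=D_0e^{-s_0|l|}\qquad(|l|\ge2).\tag{5}$$
For $|\operatorname{Im}\theta|\le0.95s_0$, the values $b\cos\theta$ stay in a compact set that avoids the pole of $g$.

Let $A_0$ be a large constant, fixed below. To each small *scale* $y>0$ we attach the parameters
$$\lambda=\frac{A_0}{y^2},\quad J=\Big\lfloor\frac\lambda{100}\Big\rfloor,\quad r=e^{-250}\lambda,\quad \eta=e^{-\lambda/2},\quad \omega_y=\frac{s_0}{0.95\,y}.$$

A *chain of mass $m$* consists of classes $j=0,\dots,J$ with masses $m2^j$. The conductance between $j$ and $j+1$ is $m2^{j+1}r$, and the conductance between $0$ and $B$ is $mr$. All rates vanish in the classes $j\ge1$. Class $0$ has rates
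$$(\Lambda_0,\beta_0,\alpha_0,\gamma_0,\mu_0)=(\chi\eta P^*,\ \eta,\ \alpha,\ 0,\ \chi\eta),$$
which lie in $[0,K]$ for small $y$.

We start the chain with $S+I\equiv P^*$, and this identity persists by (2). The deviations $v_j=I_j-I^*$ then satisfy
$$v_j'=r(v_{j-1}-v_j)+2r(v_{j+1}-v_j)+\eta g(v_0)\mathbf 1_{j=0},\qquad v_{-1}=0,\tag{6}$$
where the second term is omitted at $j=J$. The chain sends the flux $mrv_0$ of infected individuals into $B$, and the opposite flux of susceptibles.

For real $\xi$, consider the equation
$$2q+1/q=3+i\xi/r .$$
Taking real parts gives $2|q|+1/|q|\ge3$, so each root has modulus at least $1$ or at most $\frac12$. The product of the roots is $\frac12$. Hence they can be labelled $q_\pm(\xi)$ so that
$$|q_+|\ge1,\qquad (4+|\xi|/r)^{-1}\le|q_-|\le\tfrac12 .\tag{7}$$
For small $\omega/r$ we have $q_+(\omega)=1+i\omega/r+O(\omega^2/r^2)$. Also $(J+2)\omega_y^2/r^2\le C/A_0$. We fix $A_0$ so large that $|q_+(\omega)|^{J+2}\le2$ for $0\le\omega\le\omega_y$. From now on $y$ is small enough, and hence $\lambda$ large enough, for the estimates below.

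For $\omega\in[0,\omega_y]$ and $\theta\in[0,2\pi]$, define
$$U_j(t)=b\operatorname{Re}\Big[e^{i(\omega t+\theta)}\,\frac{q_+(\omega)^{j+1}-q_-(\omega)^{j+1}}{q_+(\omega)-q_-(\omega)}\Big],\qquad W_j(t)=\frac1r\sum_l\psi_l\,q_-(l\omega)^{j+1}e^{il(\omega t+\theta)} .$$
Such real-valued expressions are extended holomorphically to complex $t$.

Direct substitution shows that, on the half-line $j\ge0$ with boundary value $0$ at $j=-1$:

- $U$ solves the linear part of (6), and $U_0=b\cos(\omega t+\theta)$;
- $W$ solves the linear part of (6) with source $g(U_0)\mathbf 1_{j=0}$.

For $j\le J+1$, both $U_j$ and $W_j$ are bounded by $C$ in the strip $|\operatorname{Im}t|\le0.9y$. For real $t$ we have $|U_j|\le6b$.

Start (6) at time $-1$ from $T=U+\eta W$. Then $|v_j(-1)|\le7b$, so $S$ and $I$ lie in $[0,P^*]$ initially, and they remain there.

Put $Q(a,y)=\{t:|\operatorname{Re}t-1|\le a,\ |\operatorname{Im}t|\le y\}$. "Holomorphic on $Q$" will mean continuous on $Q$ and holomorphic inside. We claim that $v_0$ extends holomorphically to $Q(2,0.9y)$, with
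$$|v_0-U_0-\eta W_0|\le C\eta^2\quad\text{on }Q(2,0.9y).\tag{8}$$

Let $\mathcal L$ be the matrix of the linear part of (6), and put $G(t)=e^{t\mathcal L}$. The error $z=v_0-T_0$ satisfies
$$z(t)=\eta\int_{-1}^tG_{00}(t-s)\big[g(T_0+z)-g(U_0)\big](s)\,ds-2r\int_{-1}^tG_{0J}(t-s)\,(T_{J+1}-T_J)(s)\,ds .\tag{9}$$
For complex $t$ we integrate along the segment from $-1$. Then $\operatorname{Re}(t-s)\ge0$ and $|t-s|\le5$.

The matrix $\mathcal L$ is self-adjoint and nonpositive for the weights $2^j$, so $|G_{00}(t-s)|\le1$. It is also tridiagonal with absolute row sums at most $6r$, so
$$|G_{0J}(t-s)|\le\sum_{p\ge J}\frac{(30r)^p}{p!}\le\Big(\frac{30er}J\Big)^J\le e^{-2\lambda}.$$
The first integral in (9) is thus $O(\eta(\eta+\sup|z|))$, with Lipschitz constant $O(\eta)$ in $z$. The second is $O(re^{-2\lambda})=O(\eta^2)$. Therefore (9) is a contraction on a ball of radius $C\eta^2$ in the holomorphic functions on $Q(2,0.9y)$. By uniqueness its fixed point equals $v_0-T_0$ for real $t$. This proves (8).

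**Step 3: Synthesis at one scale.** A *mixture* at scale $y$ is a finite positive measure $\mathfrak m$ on the set of pairs $(\omega,\theta)$. Its *flux* is $\int rv_0\,d\mathfrak m$.

**Lemma 2.** *Let $y$ be small and $1\le a\le2$. Let $h$ be holomorphic on $Q(a,y)$, real on the real axis, and bounded by $e^{-\lambda}$. Then there is a mixture at scale $y$, of total mass at most $e^{-0.45\lambda}$, whose flux differs from $h$ by at most $e^{-1.3\lambda}$ on $Q(a-20y,0.9y)$.*

*Proof.* Put $\tau=\lambda/(100y^2)$. Cauchy's formula gives
$$h(t)=\frac1{2\pi i}\oint_{\partial Q(a,y)}h(\zeta)\,\frac{e^{-\tau(\zeta-t)^2}}{\zeta-t}\,d\zeta .$$
For $|\operatorname{Im}t|\le y$, the Gaussian factor has modulus at most $\exp\big(0.04\lambda-\tau(\operatorname{Re}(\zeta-t))^2\big)$. Hence the vertical sides contribute at most $e^{-4\lambda}$ on $Q(a-20y,0.9y)$.

The horizontal sides define a function $h_1$ that is holomorphic in the whole strip $|\operatorname{Im}t|<y$ and real on the real axis. Its $L^1$ norm on each horizontal line with $|\operatorname{Im}t|\le0.98y$ is at most $Ce^{-0.96\lambda}/(y\sqrt\tau)\le Ce^{-0.96\lambda}$. Shifting the contour of the Fourier integral gives
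$$|\widehat h_1(\xi)|\le Ce^{-0.96\lambda-0.98y|\xi|},\qquad h_1(t)=2\int_0^\infty\operatorname{Re}\big[\widehat h_1(\xi)e^{i\xi t}\big]\,d\xi .$$

For $\xi\ge0$, put $k=2+\lfloor\xi/\omega_y\rfloor$ and $\omega=\xi/k\le\omega_y$. Average the chains of frequency $\omega$ against the nonnegative density $1+\cos(k\theta-\varphi)$, where $\varphi$ is a phase. The term $U_0$ drops out because $k\ge2$. Of $W_0$ only the modes $l=\pm k$ remain, because $\psi_0=0$. By (8),
$$\int_0^{2\pi}rv_0(t)\,\big[1+\cos(k\theta-\varphi)\big]\frac{d\theta}{2\pi}=\eta\operatorname{Re}\big[\psi_kq_-(\xi)e^{i(\xi t+\varphi)}\big]+O(r\eta^2)$$
uniformly on $Q(2,0.9y)$.

Choose $m(\xi)\ge0$ and $\varphi(\xi)$ so that $m\,\eta\,\psi_kq_-(\xi)e^{i\varphi}=2\widehat h_1(\xi)$. By (5), $|\psi_k|^{-1}\le Ce^{0.95y\xi}$. With (7) this gives
$$\int_0^\infty m(\xi)\,d\xi\le Ce^{-0.46\lambda}\int_0^\infty(4+\xi/r)\,e^{-0.03y\xi}\,d\xi\le e^{-0.45\lambda}.$$
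Integrate the averaged chains against $m(\xi)\,d\xi$. The resulting mixture has the required mass, and its flux is $h_1+O(r\eta^2e^{-0.45\lambda})$. Since $\eta^2=e^{-\lambda}$, the lemma follows. $\square$

**Step 4: Iteration over scales.** Put $y_p=0.9^py_0$, and let $\lambda_p$ be the corresponding values of $\lambda$. Define
$$a_0=2,\qquad a_{p+1}=a_p-20y_p,\qquad Q_p=Q(a_p,y_p).$$
Fix $y_0\le1/200$ so small that the preceding steps apply and $\sum_pe^{-0.4\lambda_p}<\kappa$. Then $a_p\ge1$, so every $Q_p$ contains $[0,2]$.

Write $f'=\sum_{p\ge0}\Phi_p$, where $\Phi_0$ has the frequencies $|\xi|<y_1^{-3}$, and $\Phi_p$ for $p\ge1$ has the frequencies $y_p^{-3}\le|\xi|<y_{p+1}^{-3}$. On the $p$th band, $y_p|\xi|\le2y_p^{-2}$. Also $|\xi|\le\exp(2|\xi|^{2/3})$ for all $\xi$. Take
$$A=A_0+4,\qquad c_*=\min\big\{b,\ \tfrac12\exp(-(A_0+2)y_0^{-2})\big\}.$$
Then $|f|_A\le c_*$ implies $|\Phi_p|\le\frac12e^{-\lambda_p}$ on $Q_p$ for every $p$.

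Set $h_0=\Phi_0$. Suppose that $|h_p|\le e^{-\lambda_p}$ on $Q_p$. Apply Lemma 2 to $h_p$, let $\Psi_p$ be the resulting flux, and put
$$h_{p+1}=h_p-\Psi_p+\Phi_{p+1}.$$
Since $\lambda_{p+1}\le1.24\lambda_p$, on $Q_{p+1}$ we have
$$|h_{p+1}|\le e^{-1.3\lambda_p}+\tfrac12e^{-\lambda_{p+1}}\le e^{-\lambda_{p+1}}.$$
The induction continues, and $\sum_p\Psi_p=f'$ uniformly on $[0,2]$.

At scale $y_p$, the total mass of all classes is at most $2^{J+1}e^{-0.45\lambda_p}\le e^{-0.4\lambda_p}$. The total conductance to $B$ is at most $re^{-0.45\lambda_p}\le e^{-0.4\lambda_p}$.

The function $v_0$ depends continuously on $(\omega,\theta)$, uniformly on $[0,2]$. We may therefore keep finitely many scales and approximate each mixture by a finitely supported measure with rational masses. For any $\delta'>0$, this gives finitely many chains with the following properties:

- their total mass and their total conductance to $B$ are both less than $\kappa$;
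- their total flux $\Psi$ satisfies $|\Psi-f'|\le\delta'$ on $[0,2]$.

**Step 5: Releasing $B$.** Let $\bar u$ equal $(S^*,I^*)$ on $B$, and equal the solutions just constructed on the chains. With $\mathbf e=(-1,1)$, it satisfies
$$\bar u'=\Delta\bar u+F(\bar u)-\Psi\,\mathbf e\mathbf 1_B .$$
Let $u$ solve (1) with $u(0)=\bar u(0)+f(0)\mathbf e\mathbf 1_B$. Since $|f(0)|\le|f|_A\le b$, this model belongs to $\mathcal M_K$, and it has $P(\cdot,0)\equiv P^*$.

Put $\tilde f(t)=f(0)+\int_0^t\Psi$ and $z=u-\bar u-\tilde f\,\mathbf e\mathbf 1_B$. Then $z(0)=0$ and
$$z'=\Delta z+\tilde f\,\mathbf e\,\Delta\mathbf 1_B+F(u)-F(\bar u).$$
Use the norm $\|z\|=\sum_im_i|z(i)|$. In this norm $e^{t\Delta}$ is a contraction and $\|\Delta\mathbf 1_B\|\le2\kappa$. Hence
$$\|z(t)\|\le C\int_0^t\big(|\tilde f|+\|z\|\big)\,ds,$$
and Gronwall's inequality gives $\|z(t)\|\le C\int_0^t|\tilde f|$.

The class $B$ has mass $1$, and $|\tilde f-f|\le2\delta'$ on $[0,2]$. So (3) holds when $\delta'$ is small. The bounds on total mass and conductance in Step 4 give the remaining assertions. $\square$

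### A.4 Proof of the upper bounds in Theorem 3

Let $1\le d\le L+1$, $\ell=c_1/\sqrt d$, $H\le\ell$ and $\mathcal W=[1-\ell,1]$. Every real polynomial $p$ of degree less than $d$ satisfies the classical inequalities
$$\sup_{\mathcal W}p^2\le\frac{d^2}\ell\int_{\mathcal W}p^2,\qquad \int_{\mathcal W}(p')^2\le\frac{Cd^4}{\ell^2}\int_{\mathcal W}p^2,\qquad |p(1+H)|\le e^{2d\sqrt{H/\ell}}\sup_{\mathcal W}|p| .$$
They follow, respectively, from the Legendre expansion, the $L^2$ Markov inequality [17], and the extremal growth of Chebyshev polynomials.

The first two inequalities bound the supremum and the total variation of $p^2$ on $\mathcal W$. Hence
$$\Big|\int_{\mathcal W}p^2-\frac1N\sum_{t_l\in\mathcal W}p(t_l)^2\Big|\le\frac{Cd^2}{N\ell}\int_{\mathcal W}p^2\le\frac12\int_{\mathcal W}p^2,$$
because $N\ge L^3$ and $L\ge L_0$. Consequently
$$p(1+H)^2\le\frac{2d^2}{N\ell}\,e^{4d\sqrt{H/\ell}}\sum_{t_l\in\mathcal W}p(t_l)^2 .$$

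The local filter is $\sum_la_lY(x,t_l)$, where $(a_l)$ is the vector of least Euclidean norm with $\sum_la_lp(t_l)=p(1+H)$ for all such $p$. There are at most $2N\ell$ sample points in $\mathcal W$, so
$$\sum_la_l^2\le\frac{2d^2}{N\ell}\,e^{4d\sqrt{H/\ell}},\qquad \Big(\sum_l|a_l|\Big)^2\le4d^2e^{4d\sqrt{H/\ell}} .$$

By Theorem 1, the Taylor polynomial of $I$ of degree $d-1$ at $t=1$ has $\|\cdot\|_2$-error at most $(C_1\sqrt d\,\ell)^d=e^{-3d}$ on $[1-\ell,1+\ell]$. The filter reproduces this polynomial. Adding variance and squared bias, its risk is at most
$$C\big(\varepsilon^2d^{5/2}+d^2e^{-6d}\big)\exp\big(4d\sqrt{H/\ell}\big).\tag{10}$$

For (a), take $d=\lceil L\rceil$. Then $H\le\ell$ and $e^{-6d}\le\varepsilon^2$, so (10) gives the claim.

For (b), take $d=\lfloor\min(L/4,\,c_1^2/H^2)\rfloor$. The assumption on $H$ gives $d\ge c/H^2-1$. If $d\ge1$, then $H\le\ell$ and $\varepsilon^2\le e^{-8d}$, so (10) is at most $Ce^{-d}$. If $d=0$, then $H>c_1$, and the zero forecast, whose risk is at most $16K^2$, suffices. $\square$

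### A.5 Proof of the lower bounds in Theorem 3

We apply Theorem 2 with $\kappa=\frac12$, $\Lambda=\mu=\gamma=\frac14$ and $\alpha=\beta=1$. Write $D=I_B-I^*$.

**Reduction to one curve.** We use Assouad's method [18] to show that
$$\sum_{l=0}^ND(t_l)^2\le\nu^2\quad\Longrightarrow\quad\mathcal R(H)\ge D(1+H)^2/60 .\tag{11}$$

Add a set $B'$ of $|B|$ isolated nodes that have the fixed rates and rest at $(S^*,I^*)$. Pair each node of $B$ with a node of $B'$. Independently for each pair, exchange the two labels with probability $\frac12$.

Each resulting model lies in $\mathcal M_K$. All of them have the same rates and initial populations at each label. An exchange only relabels the graph, so it leaves the curves at all other labels unchanged.

The information about one exchange is therefore contained in the data of that pair. It amounts to a test between two Gaussian laws whose means are at distance at most $\sqrt2\,\nu$. Every such test errs with probability more than $\frac15$.

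Thus, at a given label of $B$, any forecast has error at least $|D(1+H)|/2$ with probability at least $\frac15$. These labels form at least one third of all nodes, which proves (11).

**Part (b).** For a large constant $\Gamma\ge1$, let $f(t)=0$ for $t\le1$, and let
$$f(1+s)=c_2\exp(-\Gamma/s^2-s)\qquad(s>0).$$
In the Fourier integral, rotate the half-line $s>0$ through the angle $-\pi/6$ if $\xi\ge0$, and through $\pi/6$ if $\xi<0$. This gives
$$|\widehat f(\xi)|\le c_2\int_0^\infty\exp\Big(-\frac\Gamma{2s^2}-\frac{|\xi|s}2-\frac s2\Big)ds\le2c_2\exp\big(-\tfrac12\Gamma^{1/3}|\xi|^{2/3}\big).$$
Take $\Gamma\ge\max\{(2A+2)^3,\,4C_2\}$, and then $c_2$ so small that $|f|_A\le c_*$.

Since $f'/f\ge\Gamma$ on $(1,2]$, we have $\int_0^{1+H}f\le f(1+H)/\Gamma$. By (3), $|D|\le\delta$ on $[0,1]$, and $D(1+H)\ge\frac34f(1+H)-\delta$.

Choose $\delta\le\min\{\nu/\sqrt{N+1},\,f(1+H)/4\}$. Then (11) gives $\mathcal R(H)\ge c\exp(-2\Gamma/H^2)$, for all $N$, $\nu$ and $0<H\le1$. Since $f(0)=0$, the models used here also share their initial state.

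**Part (a).** Let $c_3,c_4\in(0,1]$ be small constants. Put $d=c_3L$, $\Omega=d^{5/2}$ and $a=c_4\varepsilon\sqrt\Omega$. Consider the entire function
$$f(t)=a\,\frac{\sin^2\sqrt{\Omega(1-t)}}{\Omega(1-t)}\,\exp\big(-d^2(t-1-H)^2\big).$$

*Its norm.* Write $t-1-H=\zeta=s+is'$. Since $H\le d^{-1/2}$, Young's inequality gives
$$2\sqrt{\Omega|1-t|}\le2d+2d^{5/4}|\zeta|^{1/2}\le4d+\tfrac12d^2|\zeta|^2 .$$
As $|\sin w|\le|w|e^{|w|}$ for complex $w$, it follows that
$$|f(t)|\le a\exp\big(4d-\tfrac12d^2s^2+\tfrac32d^2s'^2\big).$$
Shifting the contour to $|s'|=|\xi|/(3d^2)$ yields
$$|\widehat f(\xi)|\le Ca\exp\big(4d-\xi^2/(6d^2)\big).$$
Since $A|\xi|^{2/3}\le\xi^2/(12d^2)+Cd$, we obtain $|f|_A\le ae^{C_3d}$ for a constant $C_3$. Take $c_3\le1/(2C_3)$. Then $|f|_A\le L^{5/4}e^{-L/2}\le c_*$ for $L\ge L_0$.

*The observation period.* For $s\ge0$ we have $0\le f(1-s)\le a\min\{1,1/(\Omega s)\}$. Since $N\ge\Omega$,
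$$\sum_{l=0}^Nf(t_l)^2\le\frac{3a^2N}\Omega,\qquad\int_0^1f\le\frac{a(1+\log\Omega)}\Omega .$$
By (3) with $\delta$ small, $\sum_lD(t_l)^2\le Ca^2N/\Omega=Cc_4^2\nu^2$. This is at most $\nu^2$ when $c_4$ is small.

*The forecast time.* The function $f$ increases on $[1,1+H]$, and
$$f(1+H)=a\,\frac{\sinh^2\sqrt{\Omega H}}{\Omega H}\ge a\max\big\{1,\ ce^{\sqrt{\Omega H}}\big\}.$$
Hence $\int_0^{1+H}f\le\big(H+(1+\log\Omega)/\Omega\big)f(1+H)$. For $L\ge L_0$ and small $\delta$, (3) gives $D(1+H)\ge f(1+H)/2$. By (11),
$$\mathcal R(H)\ge c\,\varepsilon^2\Omega\,e^{2\sqrt{\Omega H}},$$
which is the lower bound in (a). $\square$

### A.6 Proof of Theorem 4

For the lower bound, take a single node with all rates zero. The task is then to estimate a constant in an interval from $N+1$ Gaussian observations, and this has minimax risk at least $c\varepsilon^2$.

For the upper bound, restrict each unknown $I(x,0)$ to a grid of mesh $\varepsilon$ in its admissible interval, and set $S(x,0)=P(x,0)-I(x,0)$. This gives at most $(K/\varepsilon+2)^n$ candidate solutions. Let $(\widehat S,\widehat I)$ be the candidate that fits the data best in least squares, and use $\widehat I(\cdot,1+H)$ as the forecast. Put
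$$D=\widehat I-I,\qquad E=\widehat S+\widehat I-P,\qquad \bar d^{\,2}=\frac1{N+1}\sum_{l=0}^N\|D(t_l)\|_2^2 .$$

By Gronwall's inequality, any two of these solutions satisfy, for $0\le s\le t\le2$,
$$\|u(t)-\tilde u(t)\|_2\le C\|u(s)-\tilde u(s)\|_2 .\tag{12}$$
In particular, some fixed candidate is within $C\varepsilon$ of the true solution at all times.

Let $m$, $m^\circ$ and $\widehat m$ be the arrays of sampled values for the true solution, this candidate and the fitted one. In the Euclidean norm, the definition of $\widehat m$ gives
$$|\widehat m-m|^2\le|m^\circ-m|^2+2\nu\langle Z,\widehat m-m^\circ\rangle\le|m^\circ-m|^2+2\nu Z_*|\widehat m-m^\circ| .$$
Here $Z_*$ is the maximum modulus of at most $(K/\varepsilon+2)^n$ standard Gaussian variables, so $\mathbb EZ_*^2\le CnL$. It follows that $|\widehat m-m|^2\le C(|m^\circ-m|^2+\nu^2Z_*^2)$. Dividing by $n(N+1)$ gives
$$\mathbb E\,\bar d^{\,2}\le C\varepsilon^2L .$$

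It remains to control the unobserved susceptibles. By (2), $\partial_tE=\Delta E-\mu_xE-\gamma_xD$, and $E(0)=0$. Together with (12), this gives
$$\|E(t_{l+1})\|_2\le\|E(t_l)\|_2+\frac CN\big(\|D(t_l)\|_2+\|E(t_l)\|_2\big).$$
The discrete Gronwall inequality yields $\max_l\|E(t_l)\|_2\le C\bar d$.

Choose $l$ with $\|D(t_l)\|_2\le\bar d$, and apply (12) from time $t_l$. We obtain $\|D(1+H)\|_2\le C\bar d$, which proves the upper bound. $\square$
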